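# Wigner theorems under transversal independence: limit laws and absence of outliers in the ten symmetry classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Wigner theorems of Schenker and Schulz-Baldes and of Hofmann-Credner and Stolz, the entries of a random matrix are grouped into cells, and entries picked from distinct cells, one from each, are assumed independent. The published proofs use the stronger property that the cells are jointly independent. We study what the weaker hypothesis implies by itself. Under the counting and moment conditions of those papers, it forces the expected limit law, in probability, in all ten symmetry classes. For bounded entries it also excludes outliers, provided that any two rows, equal or not, are linked by only $o(\sqrt n/\log^2 n)$ dependencies besides those imposed by the symmetry class. The exponent $1/2$ is optimal. The two hypotheses do differ at the level of fluctuations, which can be of larger order under the weaker one.

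## 1. Introduction

A convenient way to put dependence into a Wigner matrix is to specify which entries may interact and to leave their joint law open. Schenker and Schulz-Baldes [14] did this by means of an equivalence relation $\sim_n$ on the positions of an $n\times n$ hermitian matrix. We call its equivalence classes *cells*. Their conditions for the semicircle law are:

- **(W1)** Uniformly in $p$, the sizes of the cells of $(p,1),\dots,(p,n)$ add up to $o(n^2)$.
- **(W2)** No cell has more than $B$ positions in one row, where $B$ is a constant.
- **(W3)** Only $o(n^2)$ pairs of distinct positions share both a row and a cell.

Hofmann-Credner and Stolz [8] carried this framework over to sample covariance matrices and to the ten matrix spaces attached to the classical symmetric spaces.

The probabilistic hypothesis in both papers is that $j$ entries are independent whenever they lie in $j$ distinct cells. We call this *transversal independence*. Both proofs discard every product of entries in which some factor is alone in its cell; see [14, proof of Theorem 1] and [8, Corollary 4.4]. This step is correct for jointly independent cells, which is presumably what was intended. It does not follow from transversal independence.

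For example, let $\varepsilon_i$, $i\in\mathbb Z/3\mathbb Z$, be independent uniform signs. Put $b_i=-1$ if $(\varepsilon_{i+1},\varepsilon_{i+2})=(1,-1)$, and $b_i=1$ otherwise. Let the $i$-th cell carry the two entries $\varepsilon_i$ and $b_i\varepsilon_i$. The sets $\{b_i=-1\}$ are disjoint edges of the cube $\{\pm1\}^3$, and choosing one entry from each cell amounts to swapping the endpoints of some of these edges. So every such choice gives three independent signs. Yet
$$\mathbb E(\varepsilon_1\cdot\varepsilon_2\cdot b_2\varepsilon_2)=\tfrac12 .$$
Moreover $b_{i+1}=\varepsilon_i$ whenever $\varepsilon_{i+2}=1$, so no ordering makes the cells martingale differences. (The functions $b_i$ are borrowed from the theory of processes without causal order [2].)

We therefore ask how much of the spectrum transversal independence determines. To answer this, we compare the matrix with the one whose entries have the same laws and are independent up to symmetry.

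- Under (W1)–(W3), for centered and uniformly square integrable entries with arbitrary variances, the two empirical eigenvalue distributions merge in probability (Theorem 4.1). In particular, the limit laws asserted in [14, 8] hold under the hypothesis as printed.
- Suppose in addition that the entries are bounded and that any two rows are linked by $o(\sqrt n/\log^2n)$ dependencies, in the sense of (2.1) below. Then the comparison extends to moments of logarithmic order. For unit variances, there are no outliers in any of the ten classes (Theorem 5.1).
- With $O(\sqrt n)$ links, outliers can occur (Proposition 6.1).
- On cells of size $2m$, the variance of $\operatorname{Tr}X^3$ can be at least $4m/9$, although for the same relation it is bounded under joint independence (Proposition 6.2).

We do not settle the question of outliers for relations with many links between some rows, such as those describing a further symmetry.

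For jointly independent cells, the strongest results are those of Brailovskaya and van Handel [4], building on [1]. They locate the spectrum for cells of size up to $n$ divided by a power of $\log n$, and they need independent summands. Other work assumes decay of mixed moments [7, 5] or a martingale-type structure [6, 15]. The example above has none of these properties. The closest result that does apply is Pisier's inequality for $p$-orthogonal sums [12]. For bounded entries it gives bounded moments and a norm of order at most $\log n$, but it identifies neither the limit law nor the edge.

From [12] we take the use of Möbius inversion and a device for forcing indices to coincide. The scalar ancestor of this approach is McLeish's central limit theorem [10]. Our estimate for sums over graphs follows an idea of Mingo and Speicher [11].

Section 2 fixes notation. Section 3 splits a moment into a part whose expectation is known and a remainder. The remainder is estimated for fixed order in Section 4 and for logarithmic order in Section 5. Section 6 contains the two counterexamples.

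## 2. Background and notation

The spaces $\mathbb M_n^{\mathcal C}\subset\mathbb C^{N\times N}$ of [8] consist of the hermitian matrices of the following forms.

- **A, AI, B/D** ($N=n$): complex, real, and purely imaginary entries, respectively.
- **AII, C** ($N=2n$): $\begin{pmatrix}U&V\\-\bar V&\bar U\end{pmatrix}$ and $\begin{pmatrix}U&V\\ \bar V&-\bar U\end{pmatrix}$, respectively.
- **CI, DIII** ($N=2n$): $\begin{pmatrix}U&V\\V&-U\end{pmatrix}$, with real and purely imaginary entries, respectively.
- **AIII, BDI, CII** (the chiral classes): $\begin{pmatrix}0&Z\\Z^*&0\end{pmatrix}$, where $Z$ is an $s\times t$ matrix, $s+t=n$, with complex, purely imaginary, and quaternionic entries, respectively. In the last case $Z$ is written in the block form of AII and $N=2n$. Otherwise $N=n$.

Let $\mathbb I_N=\{1,\dots,N\}$. If $N=2n$, let $\iota$ be the involution of $\mathbb I_N$ that exchanges corresponding indices of the blocks containing $U$ and $V$. Otherwise let $\iota$ be the identity. We call $\{p,\iota p\}$ a *site*, and
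$$\{(p,q),(q,p),(\iota p,\iota q),(\iota q,\iota p)\}$$
an *orbit*. An orbit has at most one position in each row. For $X\in\mathbb M_n^{\mathcal C}$, the restriction $X_e$ of $X$ to an orbit $e$ lies in $\mathbb M_n^{\mathcal C}$. Its entries on $e$ have equal modulus, and each of them determines the others.

Cells are always unions of orbits, and $X_c$ is the restriction of $X$ to the cell $c$. We write $e\approx e'$ for *distinct* orbits in the same cell, and use the same symbol for positions in such orbits. The number of links between two rows is
$$h(p,p')=\#\{(q,q'):(p,q)\approx(p',q')\},\qquad h^*=\max_{p,p'}h(p,p'),\tag{2.1}$$
where $p=p'$ is allowed. Note that $h(p,\iota p)=h(p,p)$ and that (W2) gives $h^*\le BN$. Conditions (W1) and (W3) imply
$$\sum_{p,p'}h(p,p')=o(n^3),\qquad\sum_ph(p,p)=o(n^2).\tag{H}$$
In the chiral classes, conditions (MP1)–(MP3) of [8] on the block $Z$ imply (W2) and (H), if each orbit in the zero blocks is made a cell.

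Let $X=N^{-1/2}(a_n(p,q))$ be a random element of $\mathbb M_n^{\mathcal C}$ with centered entries. It is *transversally independent* if $X_{e_1},\dots,X_{e_j}$ are independent whenever $e_1,\dots,e_j$ lie in distinct cells. We put $X'=\sum_eX'_e$, where the $X_e'$ are independent and $X'_e$ has the law of $X_e$.

We call $X$ *standardized* if $\mathbb E|a_n(p,q)|^2=1$ at every position that does not vanish identically on $\mathbb M_n^{\mathcal C}$ and, in the chiral classes, $s/n\to\kappa\in(0,1)$. For the nonchiral classes, $\mu_{\mathcal C}$ denotes the semicircle law on $[-2,2]$. For the chiral ones,
$$\mu_{\mathcal C}=|1-2\kappa|\delta_0+1_{[\alpha_-,\alpha_+]}(x^2)\frac{\sqrt{(x^2-\alpha_-)(\alpha_+-x^2)}}{\pi|x|}\,dx,\qquad\alpha_\pm=1\pm2\sqrt{\kappa(1-\kappa)}.$$

We write $L_N$ for the empirical eigenvalue distribution, $\operatorname{tr}=N^{-1}\operatorname{Tr}$, and $\|M\|_r=(\operatorname{tr}|M|^r)^{1/r}$. The operator norm is $\|M\|$, and $\|\cdot\|_{\rm HS}$ is the Euclidean norm of an array. The set of partitions of $\mathbb I_k$ is $\mathcal P(k)$. Constants $C$ do not depend on $n$.

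A sequence of random matrices $M$ is *moderate* if $\sup_n\mathbb E\|M\|_r^r<\infty$ for all $r$. By Hölder's inequality, products of moderate matrices are moderate. *Weights* are random diagonal matrices, jointly independent of $(X,X')$, whose entries have moments of each order bounded uniformly in $n$ and in the position.

We use four known facts.

**(F1)** (Noncommutative Khintchine inequality [13, §9.8].) Let $Y=\sum\varepsilon_iA_i$, with independent uniform signs and hermitian $A_i$, and let $\sigma^2=\|\sum A_i^2\|$. Then $\mathbb E\|Y\|_r^r\le(C\sigma\sqrt r)^r$ for $r\ge2$. Hence $\mathbb E\|Y\|^2\le C\sigma^2\log N$.

**(F2)** (Multilinear interpolation [3, Theorem 4.4.1], used similarly in [1].) Suppose a $j$-linear form satisfies $|\Theta(M_1,\dots,M_j)|\le\gamma\|M_i\|_1\prod_{\nu\ne i}\|M_\nu\|$ for each $i$. Then $|\Theta|\le\gamma\prod_\nu\|M_\nu\|_{r_\nu}$ whenever $\sum1/r_\nu=1$.

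**(F3)** ([9].) Let $v_-,v_+$ be adjacent vertices of a 2-connected graph. The vertices can be ordered, from $v_-$ to $v_+$, so that every other vertex has both an earlier and a later neighbour.

**(F4)** ([4, §2.3.2].) Let $H$ be a sum of independent centered hermitian $N\times N$ matrices of norm at most $R$. Let $\sigma^2=\|\mathbb EH^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $H$. With probability at least $1-2Ne^{-\tau}$, the spectrum of $H$ lies within
$$C\big(v^{1/2}\sigma^{1/2}\log^{3/4}N+v\tau^{1/2}+R^{1/3}\sigma^{2/3}\tau^{2/3}+R\tau\big)$$
of that of $H_{\rm free}$. Here $H_{\rm free}$ is the matrix-valued semicircular element with covariance $\mathcal S(M)=\mathbb E(HMH)$, in a $C^*$-algebra with faithful trace, and $\|H_{\rm free}\|\le2\sigma$.

The next lemma collects what we need about $X'$.

**Lemma 2.1.** *Suppose $|a_n(p,q)|\le K$.*

*(i) For a real polynomial $P$ and even $k=O(\log n)$,*
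$$(\mathbb E\operatorname{tr}P(X')^k)^{1/k}\le\max_J|P|+o(1),$$
*where $J=[-2K,2K]$. If $X$ is standardized, one may take $J=\operatorname{supp}\mu_{\mathcal C}$.*

*(ii) For fixed $k$, $\operatorname{Var}\operatorname{tr}X'^k=O(1/N)$.*

*(iii) If $M=D_0X'D_1\cdots X'D_l$ with weights $D_i$, then $\mathbb E|M_{pq}|^2=O(1/N)$, uniformly for $p,q$ in different sites.*

*Proof.* (i) Apply (F4) with $\tau=\log^3N$, $\sigma\le K$ and $R,v=O(N^{-1/2})$. The exceptional event is negligible, because $\|P(X')\|^k\le\exp(C\log^2N)$ always.

It remains to identify the spectrum of $X'_{\rm free}$ in the standardized case. The map $\mathcal S$ preserves diagonal matrices. For a nonchiral class, $\mathcal S(I)$ is the scalar $1$, $1-1/N$ or $1-2/N$, so $X'_{\rm free}$ is semicircular with this variance. For a chiral class, the projections onto the two index blocks satisfy $\mathcal S(Q_1)=\frac snQ_2$ and $\mathcal S(Q_2)=\frac tnQ_1$. Summing over noncrossing pairings then gives the moments of $\mu_{\mathcal C}$ computed in [8, Section 5], with $s/n$ in place of $\kappa$. The support of $\mu_{\mathcal C}$ depends continuously on $\kappa$.

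(ii) Expand over pairs of closed walks. A term is $O(N^{-k-2})$, and it vanishes unless the walks share an orbit and together use no orbit exactly once. Then they use at most $k$ orbits and visit at most $k+1$ sites.

(iii) Expand over pairs of walks from $p$ to $q$. A term is $O(N^{-l})$. A nonzero term uses at most $l$ orbits, so it visits at most $l+1$ sites, two of which are prescribed. ∎

## 3. The transversal part of a moment

In this section we assume (W2) and $|a_n(p,q)|\le K$.

Let $\Lambda$ be a $k$-linear form on matrices, and write $\Lambda(X)=\Lambda(X,\dots,X)$. Its *transversal part* is
$$\Lambda^\circ(X)=\sum_{e_1,\dots,e_k}\ \prod_{i<j}\big(1-1_{e_i\approx e_j}\big)\,\Lambda(X_{e_1},\dots,X_{e_k}).$$
In each surviving term, distinct orbits lie in distinct cells. So transversal independence gives
$$\mathbb E\Lambda^\circ(X)=\mathbb E\Lambda^\circ(X').\tag{3.1}$$
This remains true if $\Lambda$ involves weights. It is the only use we make of the hypothesis. The rest of this section is deterministic: it applies to each realization of $X$ or $X'$.

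Expand the product as a sum over graphs on $\mathbb I_k$, and sort the graphs by their components. Define
$$u(e_1,\dots,e_j)=\sum_{G\text{ connected on }\mathbb I_j}\ \prod_{\{i,i'\}\in G}(-1_{e_i\approx e_{i'}}),\qquad T_j=\sum_{e_1,\dots,e_j}u(e_1,\dots,e_j)\,X_{e_1}\otimes\dots\otimes X_{e_j}.$$
The tensors $T_j$ are symmetric, $T_1=X$, and $T_2=-\sum_{e\approx e'}X_e\otimes X_{e'}$. For $\mathfrak p\in\mathcal P(k)$, let $\Lambda_{\mathfrak p}(X)$ be the value of $\Lambda$ when the slots of each block $b$ are filled with $T_{|b|}$. Then
$$\Lambda^\circ(X)=\Lambda(X)+\sum_{\mathfrak p\text{ nontrivial}}\Lambda_{\mathfrak p}(X),\tag{3.2}$$
where *nontrivial* means that some block is not a singleton.

Let $\|T\|_\wedge$ be the infimum of $\sum|\gamma_\alpha|$ over all representations $T=\sum\gamma_\alpha Z_{\alpha1}\otimes\dots\otimes Z_{\alpha j}$ with $\|Z_{\alpha i}\|\le1$. Blocks with three or more elements are small in this norm.

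**Lemma 3.1.** *For large $n$ and $3\le j\le\log^2N$, one has $\|T_j\|_\wedge\le N^{-j/7}$.*

*Proof.* The function $u$ vanishes unless all $e_i$ lie in one cell, and then it depends only on which of them coincide. Möbius inversion of the expansion by components gives $|u|\le\sum_{\mathfrak q\in\mathcal P(j)}(|\mathfrak q|-1)!\le j^j$. Both $\#\mathcal P(j)$ and the Möbius function of $\mathcal P(j)$ are bounded by $j^j$. A second inversion, in the pattern of coincidences, therefore yields
$$T_j=\sum_{\mathfrak q\in\mathcal P(j)}\gamma_{\mathfrak q}T_{\mathfrak q},\qquad\sum|\gamma_{\mathfrak q}|\le j^{4j}.$$
Here $T_{\mathfrak q}$ is the sum of $X_{e_1}\otimes\dots\otimes X_{e_j}$ over the tuples that lie in one cell and are constant on the blocks of $\mathfrak q$.

Take independent uniform signs $\varepsilon^{(i)}_c$ for $0<i<j$, put $\varepsilon_c^{(0)}=\varepsilon_c^{(j)}=1$, and set $\omega_c^{(i)}=\varepsilon_c^{(i-1)}\varepsilon_c^{(i)}$. Then $\mathbb E\prod_i\omega^{(i)}_{c_i}$ is the indicator of $c_1=\dots=c_j$. Repeat this construction independently for each block of $\mathfrak q$, with orbits in place of cells. This gives signs $\zeta_e^{(i)}$ such that $\mathbb E\prod_i\zeta^{(i)}_{e_i}$ is the indicator that the tuple is constant on blocks. Finally let $\beta_c$ be independent Bernoulli variables of mean $1/N$. Averaging over these auxiliary variables only, we have
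$$T_{\mathfrak q}=N\,\mathbb E(Z_1\otimes\dots\otimes Z_j),\qquad Z_i=\sum_c\beta_c\omega_c^{(i)}\sum_{e\subset c}\zeta_e^{(i)}X_e.$$

Let $\Delta_p$ count the cells with $\beta_c=1$ that meet row $p$, and let $\Delta=\max_p\Delta_p$. Bounding row sums gives $\|Z_i\|\le KB\Delta N^{-1/2}$. Since $\mathbb E\exp(\Delta_p)<6$, we have $\mathbb P(\Delta\ge x+\log6N)\le\exp(-x)$, and hence $\mathbb E\Delta^j\le(j+\log6N)^j$. As $N^{1-j/2}\le N^{-j/6}$,
$$\|T_j\|_\wedge\le\big(j^4KB(j+\log6N)N^{-1/6}\big)^j\le N^{-j/7}.\qquad∎$$

Blocks with two elements need more care. For a set $\mathcal A$ of cells, define
$$T^{\mathcal A}=\sum X_e\otimes X_{e'},\qquad\Phi^{\mathcal A}(M)=\sum X_eMX_{e'},$$
where both sums run over the pairs $e\approx e'$ in cells of $\mathcal A$. We write $\Phi$ when $\mathcal A$ contains all cells.

**Lemma 3.2.** *(i) Suppose every row meets at most $\rho N$ cells of $\mathcal A$. Then $T^{\mathcal A}=\mathbb E_\varepsilon(Y\otimes Y-\tilde Y\otimes\tilde Y)$, where $Y,\tilde Y$ are sums as in (F1) with $\sigma^2\le K^2B^2\rho$.*

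*(ii) $\|T^{\mathcal A}\|_{\rm HS}^2\le K^4N^{-2}\sum_{p,p'}h(p,p')$.*

*(iii) $\|\Phi^{\mathcal A}(M)\|_{\rm HS}^2\le K^4N^{-2}h^*\sum_{q,q'}h(q,q')|M_{qq'}|^2$.*

*Proof.* For (i), take $Y=\sum\varepsilon_cX_c$ and $\tilde Y=\sum\varepsilon_eX_e$, summed over the cells of $\mathcal A$ and over their orbits. The absolute row sums of $\sum X_c^2$ and $\sum X_e^2$ are at most $K^2B^2\rho$.

For (ii), count the nonzero entries.

For (iii), the entry $\Phi^{\mathcal A}(M)_{pp'}$ is a sum of at most $h^*$ terms $X_{pq}M_{qq'}X_{q'p'}$ with $(p,q)\approx(p',q')$. Apply the Cauchy–Schwarz inequality and sum over $p,p'$. Each $(q,q')$ occurs at most $h(q,q')$ times. ∎

## 4. The empirical eigenvalue distribution

**Theorem 4.1.** *Assume (W2) and (H). Let $X$ be transversally independent, and let the variables $|a_n(p,q)|^2$ be uniformly integrable. Then for every bounded Lipschitz function $f$,*
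$$\operatorname{tr}f(X)-\mathbb E\operatorname{tr}f(X')\to0\quad\text{in probability.}$$
*If moreover $X$ is standardized and the $a_n(p,q)$ have uniformly bounded moments of each order, then $L_N(X)\to\mu_{\mathcal C}$ weakly in probability.*

For the chiral classes this includes the Marčenko–Pastur law for the sample covariance matrix $Z^*Z$.

Until the last step of the proof we assume $|a_n(p,q)|\le K$. To *open* a pair of $\mathfrak p$ means to replace its tensor by the representation of Lemma 3.2(i), with $\rho=1$ and fresh signs. By (F1), the matrices so introduced have bounded moments conditionally on $X$.

**Lemma 4.2.** *$X$ is moderate.*

*Proof.* Let $k$ be even, $\Lambda=\operatorname{tr}(Z_1\cdots Z_k)$, and $m=\mathbb E\operatorname{tr}X^k<\infty$. A nontrivial $\mathfrak p$ has $l\le k-2$ singletons. Opening its pairs and using Lemma 3.1 and Hölder's inequality, we get $|\Lambda_{\mathfrak p}(X)|\le C\|X\|_k^l$. The same holds for $X'$, which is moderate by Lemma 2.1. So (3.1) and (3.2) give $m\le C(1+m^{1-2/k})$, and $m$ is bounded. ∎

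The next lemma disposes of crossing pairs.

**Lemma 4.3.** *Let $M_1,\dots,M_4$ be moderate, with arbitrary dependence on $X$. Then $\mathbb E|\Theta|\to0$, where*
$$\Theta=\sum_{e_1\approx e_3,\ e_2\approx e_4}\operatorname{tr}(X_{e_1}M_1X_{e_2}M_2X_{e_3}M_3X_{e_4}M_4).$$

*Proof.* View $T_2$ as a vector in $(\mathbb C^N)^{\otimes4}$. Each $M_i$ connects an index of one copy of $T_2$ with an index of the other. Hence
$$|\Theta|\le N^{-1}\|T_2\|^2_{\rm HS}\prod\|M_i\|\le\epsilon_n\prod\|M_i\|,$$
with deterministic $\epsilon_n\to0$, by Lemma 3.2(ii) and (H). Opening both pairs gives a second bound, $|\Theta|\le C\prod\|M_i\|_8$.

Split each $M_i$ according to whether its singular values exceed a constant $R$. The large part has $\|\cdot\|_8$-norm at most $\|M_i\|_{16}^2/R$. Use the first bound for the term made of the four bounded parts, and the second for all other terms. This gives $\mathbb E|\Theta|\le\epsilon_nR^4+C/R$. Let $n\to\infty$ and then $R\to\infty$. ∎

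A *word of degree $k$* is a form $\Lambda=\operatorname{tr}(Z_1D_1\cdots Z_kD_k)$ with weights $D_i$. Consider the statement
$$\mathbb E\Lambda(X)-\mathbb E\Lambda(X')\to0\quad\text{for all words of degree }k,\tag{$\mathrm S_k$}$$
which we regard as trivially true for $k=0$.

Noncrossing pairs admit no estimate like Lemma 4.3, since $\Phi$ need not have small norm. We must show that powers of $X$ carry little mass where $h$ is large. The weights allow us to express this mass through words of lower degree.

**Lemma 4.4.** *Assume $(\mathrm S_{2l})$, and let $M=D_0XD_1\cdots XD_l$ with weights $D_i$. Then $\mathbb E\|\Phi(M)\|_2^2\to0$.*

*Proof.* By Lemma 3.2(iii) and $h^*\le BN$, it suffices to show that
$$N^{-2}\sum_{q,q'}h(q,q')\,\mathbb E|M_{qq'}|^2\to0 .$$
The terms with $q,q'$ in the same site contribute at most
$$N^{-2}\sum_qh(q,q)\,\mathbb E(MM^*)_{qq}\le\Big(BN^{-2}\sum_qh(q,q)\Big)^{1/2}\mathbb E\|M\|_4^2,$$
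which tends to zero by (H).

For the other terms, let $r_c(q)$ be the number of positions of the cell $c$ in row $q$, and put $g(q,q')=\sum_cr_c(q)r_c(q')$. Then $h\le g$, and $\sum g\le\sum h+4N^2=o(N^3)$. With new independent signs, define a diagonal matrix by
$$D_{qq}=N^{-1/2}\sum_c\varepsilon_cr_c(q).$$
It is a weight, because $\sum_cr_c(q)^2\le BN$. Obtain $\tilde D$ from $D$ by multiplying with one more independent sign on each site. Then
$$N^{-2}\sum_{q'\notin\{q,\iota q\}}g(q,q')\,\mathbb E|M_{qq'}|^2=\mathbb E\operatorname{tr}(DMDM^*)-\mathbb E\operatorname{tr}(\tilde DM\tilde DM^*).$$
The right side is a difference of two words of degree $2l$. By $(\mathrm S_{2l})$ we may replace $X$ by $X'$ at a cost $o(1)$. For $X'$, the left side is at most $CN^{-3}\sum g=o(1)$ by Lemma 2.1(iii). ∎

**Lemma 4.5.** *For every word $\Lambda$ of degree $k$ and every nontrivial $\mathfrak p$, one has $\mathbb E|\Lambda_{\mathfrak p}(X)|\to0$. Moreover, $(\mathrm S_k)$ holds.*

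*Proof.* We use induction on $k$, for all transversally independent matrices at once. Since $X'$ is one of them, the first assertion implies the second by (3.1) and (3.2).

If $\mathfrak p$ has a block of size at least three, open all pairs and apply Lemma 3.1 and Hölder's inequality. So assume that $\mathfrak p$ consists of pairs and singletons. If two pairs cross, open the others and apply Lemma 4.3.

Suppose no pairs cross, and arrange $\mathbb I_k$ on a circle. Any pair cuts off an arc with at most $(k-2)/2$ interior points. Passing to an innermost pair of this arc, we find a pair that encloses only singletons, say $l\le(k-2)/2$ of them. Open all other pairs. Then $\Lambda_{\mathfrak p}(X)$ becomes a signed sum of boundedly many averages of $\operatorname{tr}(\Phi(M)\tilde M)$, with $M$ as in Lemma 4.4 and $\tilde M$ moderate. Since $2l<k$, that lemma applies, and the Cauchy–Schwarz inequality finishes the proof. ∎

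*Proof of Theorem 4.1.* We first control the variance. Apply (3.2) to
$$\Lambda=\operatorname{tr}(Z_1\cdots Z_k)\operatorname{tr}(Z_{k+1}\cdots Z_{2k}),$$
and let $\mathfrak p$ be nontrivial. Blocks of size at least three are handled as before. If a pair joins the two traces, open the other pairs and use
$$\Big|\sum_{e\approx e'}\operatorname{tr}(X_eM)\operatorname{tr}(X_{e'}\tilde M)\Big|\le N^{-1}\|T_2\|_{\rm HS}\|M\|_2\|\tilde M\|_2 .$$
In the remaining case $\Lambda_{\mathfrak p}(X)$ is a product of two factors bounded in every $L^r$, and one of them tends to zero in $L^1$ by Lemma 4.5. Thus $\mathbb E|\Lambda_{\mathfrak p}(X)|\to0$ in all cases, and likewise for $X'$.

Together with (3.1), $(\mathrm S_k)$ and Lemma 2.1(ii), this shows that $\operatorname{tr}X^k-\mathbb E\operatorname{tr}X'^k\to0$ in $L^2$. By Lemma 2.1(i), every subsequence has a further subsequence along which the moments of $\mathbb EL_N(X')$ converge to those of a measure on $[-2K,2K]$. The method of moments now proves the first assertion for bounded entries.

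In general, replace each entry $a$ by $a1_{|a|\le K}-\mathbb E(a1_{|a|\le K})$. This preserves the symmetry class and transversal independence. By the Hoffman–Wielandt inequality, it changes $\operatorname{tr}f(X)$ and $\operatorname{tr}f(X')$ in $L^1$ by at most
$$\operatorname{Lip}(f)\,\sup\big(\mathbb E|a|^21_{|a|>K}\big)^{1/2},$$
which tends to zero as $K\to\infty$.

Finally, under the additional assumptions, $\mathbb EL_N(X')\to\mu_{\mathcal C}$ by [8, Sections 3–5]. There we take the orbits as cells. They are jointly independent for $X'$, so the proofs in [8] apply as they stand. ∎

## 5. Absence of outliers

**Theorem 5.1.** *Assume (W2) and $h^*=o(\sqrt n/\log^2n)$. Let $X$ be transversally independent, with $|a_n(p,q)|\le K$.*

*(a) Let $P$ be a self-adjoint noncommutative polynomial, and let $A$ be a tuple of deterministic hermitian matrices with uniformly bounded norms. For even $k$ with $\log N\le k=O(\log N)$,*
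$$\big(\mathbb E\operatorname{tr}P(X,A)^k\big)^{1/k}-\big(\mathbb E\operatorname{tr}P(X',A)^k\big)^{1/k}\to0 .$$

*(b) If $X$ is standardized, then for every $\eta>0$, almost surely for all large $n$, every eigenvalue of $X$ lies within $\eta$ of $\operatorname{supp}\mu_{\mathcal C}$.*

At logarithmic order there are too many partitions in (3.2) for one small factor to suffice. We show that every block contributes its own. Put
$$\theta=\max\big(K^2h^*N^{-1/2},\,N^{-1/5}\big),$$
so that $\theta\log^2N\to0$. The three lemmas below hold for all large $n$ and for every realization of $X$ or $X'$.

Call a cell *big* if it has more than $N^{3/4}$ positions, and *small* otherwise. Then $-T_2=T^{\rm big}+T^{\rm small}$. Regard $T^{\rm small}$ as an array with indices $(p,q,p',q')$. A *flattening* of it is a matrix obtained by using one, two or three of these indices for the rows and the others for the columns.

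**Lemma 5.2.** *One has $\|T^{\rm big}\|_\wedge\le\theta$ and $\|\Phi^{\rm small}(M)\|\le\theta\|M\|$. Every flattening of $T^{\rm small}$ has operator norm at most $\theta$.*

*Proof.* The cell sizes along a row add up to at most $N(h^*+4)\le N^{3/2}$. So a row meets at most $N^{3/4}$ big cells. By Lemma 3.2(i) and (F1), $\|T^{\rm big}\|_\wedge\le CN^{-1/4}\log N\le\theta$.

By Lemma 3.2(iii),
$$\|\Phi^{\rm small}(M)\|\le K^2h^*N^{-1}\|M\|_{\rm HS}\le\theta\|M\|.$$

The entries of a flattening are bounded by $K^2/N$. If it has at most $x$ nonzero entries per row and $y$ per column, Schur's test bounds its norm by $K^2\sqrt{xy}/N$. Up to transposition and the symmetries of $\approx$, there are three cases.

| row indices | $x$ | $y$ |
|---|---|---|
| $p$ | $Nh^*$ | $B$ |
| $(p,q)$ | $N^{3/4}$ | $N^{3/4}$ |
| $(p,p')$ | $h^*$ | $h^*$ |

In each case the norm is $O(N^{-1/4})$. ∎

**Lemma 5.3.** *Let $j\le\log^2N$, let $\mathfrak p\in\mathcal P(j)$ have no singletons, and let $\Lambda=\operatorname{tr}(Z_1M_1\cdots Z_jM_j)$ with arbitrary matrices $M_\nu$. If $\sum1/r_\nu=1$, then*
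$$|\Lambda_{\mathfrak p}(X)|\le(2\theta)^{j/2}\prod_\nu\|M_\nu\|_{r_\nu}.$$

*Proof.* First let $\mathfrak p$ be a pair partition of $\mathbb I_{2l}$. Let $R$ be the matrix obtained from $M_0Z_1M_1\cdots Z_{2l}M_{2l}$ by filling each pair with $T^{\rm small}$. We claim that
$$\|R\|\le\theta^l\prod_{\nu=0}^{2l}\|M_\nu\|.\tag{5.1}$$
For $l=1$ this is the bound on $\Phi^{\rm small}$. Let $l\ge2$, and argue by induction.

Suppose a proper subinterval of $\mathbb I_{2l}$ is a union of pairs. Perform its sum first, and bound the result by the induction hypothesis. Merge it with the two adjacent matrices, and apply the induction hypothesis to the remaining pairs.

Suppose there is no such interval. Form a multigraph whose vertices are the pairs of $\mathfrak p$, together with $v_-=\{0\}$ and $v_+=\{2l+1\}$. For $0\le\nu\le2l$, join the vertices containing $\nu$ and $\nu+1$ by an edge carrying $M_\nu$. There are no loops.

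After adding an edge $v_-v_+$, the graph is 2-connected. Indeed, deleting $v_-$ or $v_+$ leaves a walk through all other vertices. Deleting a pair $\{i,i'\}$ leaves two walks that cover all other vertices, one through the points between $i$ and $i'$ and one through the rest. These walks meet, since the points between $i$ and $i'$ do not form a union of pairs.

Order the vertices by (F3), and remove the added edge. For unit vectors $x,y$, compute $x^*Ry$ by inserting the vertices in this order, with $\bar x$ at $v_-$ and $y$ at $v_+$. At each stage the partial sum is a vector in a tensor power of $\mathbb C^N$, with one factor for each edge leaving the inserted vertices.

A new pair has one, two or three edges to earlier vertices. To insert it, we apply the matrices on these edges, or their transposes, and then a flattening of $T^{\rm small}$, each tensored with an identity. The Euclidean norm is thus multiplied by at most $\theta$ times the norms of these matrices. The last step pairs the result with $M_{2l}y$. This proves (5.1).

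For general $\mathfrak p$, split the tensor of each pair into its big and small parts. Expand the big parts, and the tensors of all blocks of size at least three, into elementary tensors of contractions. By Lemmas 5.2 and 3.1, the coefficients for such a block $b$ have total modulus at most $\theta^{|b|/2}$. Absorb the contractions into the $M_\nu$ and apply (5.1). This gives
$$|\Lambda_{\mathfrak p}(X)|\le(2\theta)^{j/2}\|M_j\|_1\prod_{\nu<j}\|M_\nu\|.$$
By cyclicity of the trace, any $M_i$ can take the role of $M_j$. Now apply (F2). ∎

Let $F=P(X,A)$, and let $d\ge1$ bound the degree of $P$ in $X$. Expanding $P$ into monomials writes $\operatorname{tr}F^k$ as a linear combination of multilinear forms evaluated at $X$. Let $S(X)$ be the same combination of their transversal parts.

**Lemma 5.4.** *Let $k=O(\log N)$ be even, and put $\lambda=\max(1,\|X\|)$. There are deterministic $\epsilon_n\to0$ such that, with $y=7\epsilon_n\lambda^{d-1}$,*
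$$|S(X)-\operatorname{tr}F^k|\le\tfrac13\big(\operatorname{tr}F^k+y^k\big).$$

*Proof.* In (3.2), mark the occurrences of $X$ that are not singletons. A term of $S(X)-\operatorname{tr}F^k$ is then described by:

- a choice of $i\ge1$ of the $k$ factors;
- in each of them, a monomial and a nonempty set of marked occurrences, $j$ in total, where $i\le j\le di$;
- a partition of the marked occurrences without singletons.

Summing over the monomials in the other $k-i$ factors restores $F$ there.

The resulting term has the form treated in Lemma 5.3. Each $M_\nu$ is a product of matrices from $A$, unmarked copies of $X$, and some number $k_\nu$ of copies of $F$. Here $\sum k_\nu=k-i$, and there are at most $(d-1)i$ unmarked copies of $X$ in total. Choose exponents with $1/r_\nu\ge k_\nu/k$ and $\sum1/r_\nu=1$. Since $\|\cdot\|_r$ increases with $r$, Hölder's inequality gives
$$\prod_\nu\|M_\nu\|_{r_\nu}\le C^i\lambda^{(d-1)i}\|F\|_k^{k-i}.$$

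There are at most $j!$ partitions, and $\binom kij!\le k^i(dk)^{j-i}\le(dk)^j$. The monomials, their coefficients and the markings contribute another factor $C^i$. So with $\epsilon_n=Ck\sqrt\theta\to0$ for a suitable $C$,
$$|S(X)-\operatorname{tr}F^k|\le\sum_{i=1}^k\sum_{j\ge i}\epsilon_n^j\lambda^{(d-1)i}\|F\|_k^{k-i}\le2\sum_{i\ge1}7^{-i}\max(y,\|F\|_k)^k .$$
This proves the claim, because $\|F\|_k^k=\operatorname{tr}F^k$. ∎

*Proof of Theorem 5.1.* Let $F',y'$ be the quantities $F,y$ formed with $X'$. By (3.1), $\mathbb ES(X)=\mathbb ES(X')$. Lemma 5.4 therefore gives
$$\mathbb E\operatorname{tr}F^k\le2\,\mathbb E\operatorname{tr}F'^k+\tfrac12\mathbb E(y^k+y'^k),\tag{5.2}$$
and the same with $F$ and $F'$ exchanged.

Take first $P(X)=X$. Then $y=y'=7\epsilon_n$, so Lemma 2.1(i) gives $\mathbb E\operatorname{tr}X^k\le C^k$ for every even $k=O(\log N)$. Apply this with $dk$ in place of $k$. For $k\ge\log N$ we obtain
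$$\mathbb E\lambda^{dk}\le1+N\,\mathbb E\operatorname{tr}X^{dk}\le C^k,$$
and likewise for $X'$. For general $P$, it follows that $(\mathbb E(y^k+y'^k))^{1/k}\to0$ and that both terms in (a) are bounded. Taking $k$-th roots in (5.2) and in its counterpart proves (a).

For (b), let $P$ be a real polynomial in one variable, and let $\rho$ be the maximum of $|P|$ on $\operatorname{supp}\mu_{\mathcal C}$. Fix $\gamma>0$. By (a), Lemma 2.1(i) and Markov's inequality, for large $n$,
$$\mathbb P\big(\|P(X)\|>\rho+2\gamma\big)\le N\Big(\frac{\rho+\gamma}{\rho+2\gamma}\Big)^k\le N^{-2},$$
provided $k/\log N$ exceeds a suitable constant. Hence $\limsup\|P(X)\|\le\rho$ almost surely.

The choice $P(x)=x$ eventually confines the spectrum to $[-3,3]$. Now choose $P$ within $1/4$ of $\min(1,\operatorname{dist}(x,\operatorname{supp}\mu_{\mathcal C})/\eta)$ on that interval. Then $\rho\le1/4$, while an eigenvalue at distance more than $\eta$ would give $\|P(X)\|\ge3/4$. ∎

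## 6. Limits of the comparison

Both examples belong to class AI and are *sign matrices*, meaning that each $a_n(p,q)$ is uniform on $\{\pm1\}$. The first shows that the condition on $h^*$ in Theorem 5.1(b) is optimal up to the logarithmic factor, even for jointly independent cells.

**Proposition 6.1.** *For large $n$ there are relations satisfying (W1)–(W3), with $h^*\le40\sqrt n$, and sign matrices with jointly independent cells, such that $\|X\|\ge\sqrt5-o(1)$ in probability.*

*Proof.* Choose a prime $\ell\in[\sqrt n,2\sqrt n]$, and identify a set $U$ of $5\ell$ indices with $\{0,\dots,4\}\times\mathbb Z/\ell\mathbb Z$. For $q\notin U$ and $x\in\mathbb Z/\ell\mathbb Z$, form a cell from the five positions $((i,x+iq),q)$ and their transposes. Every other orbit is a cell by itself.

Cells have at most ten positions. For $q\notin U$ and distinct $p,p'\in U$,
$$h(q,q)=20\ell,\qquad h(p,q)=h(q,p)=4,\qquad h(p,p')\le n/\ell+1,$$
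and $h$ vanishes otherwise. So the conditions on the relation hold.

Give all entries in a cell the same sign, independently for different cells, and let $w=1_U/\sqrt{5\ell}$. The coordinates $(Xw)_q$ with $q\notin U$ are independent. They have second moment $5/n$ and fourth moment $O(n^{-2})$. Hence the sum of their squares tends to $5$ in probability. ∎

The second example shows that the comparison with jointly independent cells does not extend to fluctuations.

**Proposition 6.2.** *Let $n=3r$ with $r$ odd, and let $m$ divide $r$. There is a relation with $B=1$, cells of at most $2m$ positions, and $h^*\le C(m+\log n)$, with the following properties. Here $C$ is an absolute constant.*

*(i) Every sign matrix with jointly independent cells satisfies $\mathbb E(\operatorname{Tr}X^3)^2\le C$.*

*(ii) Some transversally independent sign matrix satisfies $\operatorname{Var}\operatorname{Tr}X^3\ge4m/9$.*

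*Proof.* Split $\mathbb I_n$ into three copies $U,V,W$ of $\mathbb Z/r\mathbb Z$. Divide each diagonal $\{(u,u+x):u\in U\}$ of $U\times V$ into groups of size $m$, uniformly and independently. Each group, with its transpose, is a cell. Every other orbit is a cell by itself. Each $h(p,p')$ is a sum of at most $r$ independent indicators of mean at most $m/r$. By Chernoff's inequality, some outcome has $h^*\le C(m+\log n)$, and we fix it.

For any sign matrix,
$$\operatorname{Tr}X^3=6n^{-3/2}\sum_\triangle a_\triangle+(3n-2)n^{-3/2}\sum_pa_n(p,p),$$
where $a_\triangle$ is the product of the entries along a triangle.

(i) The sides of a triangle lie in three distinct cells. So $\mathbb E(a_\triangle a_{\triangle'})=0$ unless the two triangles use the same cells. Some side of $\triangle$ does not join $U$ to $V$. It is a cell by itself, so it must also be a side of $\triangle'$. Since $B=1$, at most two choices of $\triangle'$ remain. Both terms above therefore have bounded second moments.

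(ii) Take independent signs on all orbits that do not join $U$ to $V$. Put
$$G_{uv}=\sum_{w\in W}a_n(u,w)a_n(w,v),$$
which is nonzero because $r$ is odd. With new independent signs $\varepsilon_c$, set $a_n(u,v)=\varepsilon_c\operatorname{sgn}G_{uv}$ for $(u,v)\in c\cap(U\times V)$. Conditioning on the first family of signs shows that $X$ is transversally independent.

Under this conditioning, $\operatorname{Tr}X^3$ is a multilinear polynomial in the $\varepsilon_c$. Its part of degree one is
$$6n^{-3/2}\sum_c\varepsilon_c\sum_{(u,v)\in c\cap(U\times V)}|G_{uv}|.$$
Since $\mathbb EG_{uv}^2=r$ and $\mathbb EG_{uv}^4\le3r^2$, Hölder's inequality gives $\mathbb E|G_{uv}|\ge\sqrt{r/3}$. Therefore
$$\operatorname{Var}\operatorname{Tr}X^3\ge\frac{36}{n^3}\cdot\frac{r^2}m\cdot\frac{m^2r}3=\frac{4m}9.\qquad∎$$

If $m\to\infty$ and $m=o(\sqrt n/\log^2n)$, the matrices in (ii) obey the semicircle law and have no outliers, by Theorems 4.1 and 5.1. By (i), for large $n$ they are not even mixtures of sign matrices whose cells, for this relation, are jointly independent.
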